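# A CHARACTERIZATION OF THE TRACKING COSTS WHICH ADMIT OPTIMAL SHAPES FOR NONNEGATIVE SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the shape optimization problem

$$\min_A\Big\{\int_\Omega \rho\,\varphi(u_A-h)\,dx\ :\ A\text{ open}\subseteq\Omega,\ |A|\le M,\ Lu_A=f\text{ in }A,\ u_A\in H^1_0(A)\Big\},$$

where Ω is a bounded open set in $\mathbf R^n$, $n\ge2$, $L$ is a divergence form elliptic operator with bounded measurable coefficients, $f\ge0$, $\rho\ge0$, and $h$ are bounded, and $\varphi$ is continuous and not monotone. We prove that the problem has a solution for every choice of the data if and only if $\varphi''+\kappa\varphi'\le0$ for some constant $\kappa\ge0$. The answer changes if $\varphi$ is of class $C^2$ and only continuous $\rho>0$ and $h$ are allowed. For solvability among quasi open sets for all such data, it is necessary that $\varphi''\le0$ where $\varphi'>0$, and it is sufficient that $\varphi''<0$ where $\varphi'\ge0$.

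## 0. Introduction

Given a bounded open set $\Omega\subseteq\mathbf R^n$, an elliptic operator $L$, and a bounded source $f\ge0$, let $u_A$ denote the solution of $Lu=f$ in $A$ which vanishes outside $A$. Many questions of optimal design take the form

$$\min\Big\{\int_A j(x,u_A)\,dx\ :\ A\text{ open}\subseteq\Omega,\ |A|\in T\Big\},\tag{0.1}$$

with $T=[m,M]$. Minimizing sequences may develop finer and finer holes, and their limit is then a measure rather than a set (see [3], [10], [2]). The relaxed form of (0.1) was computed by Buttazzo, Dal Maso, Garroni, and Malusa [5]. They also showed that every capacitary measure is the unique relaxed solution for a suitable quadratic cost. This leaves the question of which costs have a set as a solution.

Without geometric restrictions on $A$, the main positive answer is based on monotonicity. If $j(x,\cdot)$ is nonincreasing, a solution exists among quasi open sets under an upper bound on the volume [4]. A linear cost with data of variable sign is treated in [8]. Open solutions are obtained in [7] when $\partial_sj\le-cf$ and the volume is penalized, and their regularity is studied in [6] for affine costs with comparable data. To our knowledge, no necessary and sufficient condition for existence has been given.

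In this paper we find such a condition for the tracking problems

$$\min\Big\{\int_\Omega\rho(x)\,\varphi\big(u_A(x)-h(x)\big)\,dx\ :\ A\text{ open}\subseteq\Omega,\ |A|\le M\Big\}.\tag{0.2}$$

The main result (Theorem 6.1) concerns a continuous function $\varphi$ which is not monotone. It states that (0.2) is solvable for all Ω, $L$, $M$, and all bounded $f\ge0$, $\rho\ge0$, $h$, if and only if

$$\varphi''+\kappa\varphi'\le0\quad\text{in }\mathcal D'(\mathbf R)\quad\text{for some constant }\kappa\ge0.\tag{0.3}$$

For $\kappa=0$ this is concavity, and the formal limit $\kappa=\infty$ is the monotonicity of [4]. The intermediate values allow functions, such as $se^{-s}$, which are neither concave nor monotone. If (0.3) fails, existence fails already for the Laplacian in a ball, with a constant source and no volume constraint, even among quasi open sets.

The sufficiency is proved for general integrands which are Lipschitz in $s$ and satisfy $\partial_s^2j+\kappa\partial_sj\le0$. For every $T$ the relaxed functional of [5] is then minimized by an open set, which solves (0.1) when $m=0$ and $j(x,0)\ge0$ (Theorem 3.2).

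Existence also depends on the continuity of the data. When $\partial_sj$ and $\partial_s^2j$ are bounded and continuous, we prove that the microstructure of an optimal state is confined to the points where both are nonnegative (Theorem 4.2). This gives the second criterion stated in the abstract (Theorem 6.2). There we obtain only quasi open solutions, and a degenerate borderline case is left undecided.

The new point in the existence proof is that a difference of two states becomes a subsolution after an exponential change of variable. Testing it against a nonnegative adjoint state replaces the comparison argument used for monotone costs. The converse requires globally optimal microstructures, which we construct by prescribing the adjoint state first.

Several tools have earlier sources. The convex set of relaxed states comes from [10], and the use of an adjoint state from [3]. Concavity in the state as a substitute for convexity in the control appears in [9]. Lemma 1.3 rests on the level set estimate of [16], and Section 3 uses harmonic replacements, as in [1]. The idea of excluding relaxed controls by oscillating second variations is used for bounded potentials in [15] (see also [12]).

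The material is arranged as follows:

– Section 1 collects the preliminaries and rewrites the relaxed problem in terms of the states;

– in Section 2 we find an optimal quasi open set on which the adjoint state is positive;

– in Section 3 we show that this set is open;

– Section 4 contains the second order condition for continuous data;

– in Section 5 we construct problems without solutions;

– in Section 6 we deduce the characterizations and give some examples.

## 1. Preliminaries

Throughout the paper $n\ge2$, $f\in L^\infty(\Omega)$, $f\ge0$, and $Lu=-\operatorname{div}(aDu)$. The matrix $a$ is bounded, measurable, not necessarily symmetric, and satisfies $a\xi\cdot\xi\ge\alpha|\xi|^2$ with $\alpha>0$. The adjoint of $L$ is $L^*$. We write $B_r$ for a ball $B(x,r)$ and $(w)_r$ for the mean of $w$ on it.

For capacity and quasi open sets we refer to [5], Section 1, and to [2]. Sobolev functions are always taken quasi continuous, and inclusions between quasi open sets are understood up to sets of capacity zero. If $A$ is quasi open, $H^1_0(A)$ is the space of all $v\in H^1_0(\Omega)$ vanishing q.e. outside $A$. An inequality between elements of $H^{-1}(\Omega)$ holds *in $A$* if it holds when tested with the nonnegative elements of $H^1_0(A)$. This defines $u_A$ for every quasi open $A$.

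We use three standard facts (see [2], [11]).

– Every quasi open set is the positivity set of an element of $H^1_0(\Omega)$.

– A nonnegative element of $H^{-1}(\Omega)$ is a Radon measure which vanishes on sets of capacity zero and acts by integration.

– If $w\in H^1_0(\Omega)$, then q.e. $x\in\Omega$ is a Lebesgue point of $w$ and satisfies $r^{2-n}\int_{B(x,r)}|Dw|^2dx\to0$ as $r\to0$.

We also use the following De Giorgi–Nash–Moser estimates, for both $L$ and $L^*$ (see [13], Chapter 8).

(E1) If $0\le w\in H^1_0(\Omega)$ and $Lw\le F$, then $\|w\|_\infty\le C\|F\|_{L^n}$.

(E2) If $w\ge0$ and $Lw\ge-\Lambda$ in $B_{2r}$, with $\Lambda\ge0$, then $(w)_r\le C(\operatorname{ess\,inf}_{B_r}w+\Lambda r^2)$.

(E3) If $w\ge0$ and $Lw\le0$ in $B_r$, then $w^2\le C(w^2)_r$ a.e. in $B_{r/2}$.

(E4) There is $\beta>0$ such that $\int_{B_{\tau r}}|Dw|^2dx\le C\tau^{n-2+2\beta}\int_{B_r}|Dw|^2dx$ whenever $Lw=0$ in $B_r$ and $0<\tau<1$.

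**Lemma 1.1.** *Let $0\le w\in H^1_0(\Omega)$ and let $A=\{w>0\}$.*

*(a) If $Lw\le F$ in $A$, where $F$ is a bounded function or a nonnegative measure in $H^{-1}(\Omega)$, then $Lw\le1_AF$ in Ω. The same holds for $L^*$.*

*(b) Every nonnegative $\psi\in H^1_0(A)$ is a strong limit of functions $\psi_k\in H^1_0(A)$ with $0\le\psi_k\le C_kw$. In particular, if $S\in H^{-1}(\Omega)$, $S\ge0$ in $A$, and $\langle S,w\rangle=0$, then $S=0$ in $A$.*

*Proof.* For (a), test with $\psi\min(w/\varepsilon,1)$, where $0\le\psi\in C_0^\infty(\Omega)$. Discard the nonnegative term containing $aDw\cdot Dw$, and let $\varepsilon\to0$.

For (b), we may assume that $\psi$ is bounded and has compact support, by taking its minimum with the positive parts of smooth approximations. Choose an open set $G$, of capacity less than $\varepsilon$, outside which $\psi$ and $w$ are continuous and $\psi$ vanishes wherever $w\le0$. Take $0\le P\in H^1_0(\Omega)$ with $P\ge1$ on $G$ and $\int|DP|^2dx<\varepsilon$. On the compact set $\{\psi\ge\varepsilon\}\setminus G$ the function $w$ has a positive lower bound. Hence $(\psi-\varepsilon-\|\psi\|_\infty P)^+$ is bounded by a multiple of $w$, and it tends to $\psi$ as $\varepsilon\to0$. □

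We introduce the set of states

$$\mathcal K=\{u\in H^1_0(\Omega)\ :\ u\ge0,\ Lu\le f\text{ in }\Omega\},$$

and for $u\in\mathcal K$ the nonnegative measure $\nu_u=f-Lu$. The set $\mathcal K$ is convex and weakly compact, and its elements satisfy $0\le u\le u_\Omega$. We put $R=\|u_\Omega\|_\infty+1$. By Lemma 1.1(a), $\mathcal K$ contains every $u_A$, and it contains $(u-t)^+$ whenever $u\in\mathcal K$ and $t\ge0$.

Let $\mathcal M_0(\Omega)$ be the class of capacitary measures of [5]. For $\mu\in\mathcal M_0(\Omega)$ let $u_\mu\in H^1_0(\Omega)\cap L^2_\mu(\Omega)$ solve $Lu+\mu u=f$. The test function used in Lemma 1.1(a) shows that $u_\mu\in\mathcal K$. We denote by $A_\mu$ the positivity set of the solution corresponding to $f=1$, so that $\{u_\mu>0\}\subseteq A_\mu$. The measure associated with a quasi open set $A$ is denoted by $\mu_A$. It satisfies $u_{\mu_A}=u_A$ and $A_{\mu_A}\subseteq A$. By [5], Proposition 1.10, every $u_\mu$ is an $L^2$ limit of states $u_A$ with $A$ open.

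In Sections 1–4 we fix $T=[m,M]\subseteq[0,|\Omega|]$, with $M>0$, and a Borel integrand $j$ satisfying

(H) $j(\cdot,0)\in L^\infty(\Omega)$, and $j(x,\cdot)$ is Lipschitz on $[0,R]$, uniformly in $x$.

The values of $j$ for $s\notin[0,R]$ play no role. We set $J(A)=\int_Aj(x,u_A)\,dx$ if $|A|\in T$, and $J(A)=+\infty$ otherwise. We also set $j_0(x,s)=j(x,s)-j(x,0)$ and

$$\mathcal G(E)=\inf\Big\{\int_Bj(x,0)\,dx\ :\ E\subseteq B\subseteq\Omega,\ |B|\in T\Big\},$$

where $B$ ranges over measurable sets. By [5], Theorem 3.1, the relaxation of $J$ from open sets to $\mathcal M_0(\Omega)$ is

$$\overline J(\mu)=\int_\Omega j_0(x,u_\mu)\,dx+\mathcal G(A_\mu),$$

and $\min\overline J$ equals the infimum of $J$ over open sets. The function $\mathcal G$ is nondecreasing, and it is finite exactly when $|E|\le M$. By [5], Lemma 2.3,

$$\mathcal G(E_1)\le\mathcal G(E_2)+C|E_1\setminus E_2|\qquad\text{if }|E_1|,|E_2|\le M.\tag{1.1}$$

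On $\mathcal K$ we consider the functional

$$I(u)=\int_\Omega j_0(x,u)\,dx+\mathcal G(\{u>0\}).$$

If $u_k\to u$ a.e., then $|\{u>0\}\setminus\{u_k>0\}|\to0$. Hence $I$ is weakly lower semicontinuous by (1.1). Its minimum points, which we call *optimal states*, form a nonempty weakly compact set.

**Lemma 1.2.** *Let $u$ be an optimal state, let $A=\{u>0\}$, and assume $\nu_u(A)=0$. Then $u=u_A$, the measure $\mu_A$ minimizes $\overline J$, and $\min\overline J=\min I$. If moreover $m=0$ and $j(x,0)\ge0$, then $A$ minimizes $J$ among quasi open sets, and $J(A)$ is the infimum of $J$ over open sets.*

*Proof.* The assumption means that $Lu=f$ in $A$. Since $\mathcal G$ is nondecreasing, for every $\mu$ we have $\overline J(\mu)\ge I(u_\mu)\ge I(u)=\overline J(\mu_A)$. Under the additional hypotheses, $\mathcal G(E)=\int_Ej(x,0)\,dx$ for $|E|\le M$. Thus $J(B)\ge I(u_B)\ge I(u)=J(A)$ for every quasi open $B$. □

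The next lemma allows competitors which violate the volume constraint.

**Lemma 1.3.** *If $u$ is an optimal state, there is a constant $C$ such that*

$$\int_\Omega j_0(x,u)\,dx\le\int_\Omega j_0(x,v)\,dx+C\,|\{v>0\}\setminus\{u>0\}|\qquad\forall v\in\mathcal K.$$

*Proof.* Put $\delta=|\{v>0\}\setminus\{u>0\}|$. If $|\{v>0\}|\le M$, the inequality follows from (1.1). Otherwise choose $t>0$ with $|\{v>t\}|\le M\le|\{v\ge t\}|$. Then $|\{0<v<t\}|\le\delta$.

Testing $Lv\le f$ with $v_t=\min(v,t)$ gives $\int|Dv_t|^2dx\le Ct$. By the Sobolev and Hölder inequalities,

$$tM^{(n-1)/n}\le C\int_\Omega|Dv_t|\,dx\le C(t\delta)^{1/2},$$

so that $t\le C\delta$. The conclusion follows from $I(u)\le I((v-t)^+)$, (H), and (1.1). □

## 2. The Adjoint State

We begin with the first order conditions.

**Lemma 2.1.** *Let $u\in\mathcal K$, $A=\{u>0\}$, and $g\in L^\infty(\Omega)$. Assume that*

$$\int_\Omega g(v-u)\,dx\le0\qquad\forall v\in\mathcal K\cap H^1_0(A).\tag{2.1}$$

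*Then there is a bounded $q\in H^1_0(A)$ such that*

$$q\ge0,\qquad L^*q=g\ \text{ in }A,\qquad\int_\Omega q\,d\nu_u=0.\tag{2.2}$$

*Proof.* Let $q\in H^1_0(A)$ solve the obstacle problem

$$q\ge0,\qquad L^*q\ge g\ \text{ in }A,\qquad\langle L^*q-g,q\rangle=0$$

(see [14], Chapter II), and put $B=\{q>0\}$. By Lemma 1.1(b), $L^*q=g$ in $B$. Thus $q$ is bounded, by Lemma 1.1(a) and (E1). Using (2.1) in the last step, we obtain

$$\int gu_B\,dx=\langle Lu_B,q\rangle=\int fq\,dx\ge\langle Lu,q\rangle\ge\int gu\,dx\ge\int gu_B\,dx.$$

Hence all these inequalities are equalities. The first gives $\int q\,d\nu_u=0$. The second gives $\langle L^*q-g,u\rangle=0$, so that $L^*q=g$ in $A$ by Lemma 1.1(b). □

In this section and in the next one we assume the following condition, for a constant $\kappa\ge0$ independent of $x$.

(C) For a.e. $x\in\Omega$ the function $s\mapsto e^{\kappa s}\partial_sj(x,s)$ agrees a.e. on $(0,R)$ with a nonincreasing function.

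Let $E(t)=\int_0^te^{\kappa\tau}d\tau$. Given $u\in\mathcal K$, let $-g(x)$ be the right derivative of $j(x,\cdot)$ at $u(x)$. It exists by (C), and it is bounded by (H). Integrating (C) between $u(x)$ and $s$, we get

$$j(x,s)-j(x,u(x))\le g(x)\,E(u(x)-s)\qquad\text{for }0\le s\le R.\tag{2.3}$$

**Proposition 2.2.** *Assume (H) and (C). Let $u$ be an optimal state whose integral is least among all optimal states, and let $A=\{u>0\}$. Then (2.2) has a bounded solution $q\in H^1_0(A)$ with $q>0$ q.e. in $A$. In particular $\nu_u(A)=0$.*

*Proof.* Let $v\in\mathcal K\cap H^1_0(A)$ and $0<t<1$. The state $u+t(v-u)$ has positivity set $A$, so (2.3) gives

$$0\le I(u+t(v-u))-I(u)\le\int gE(t(u-v))\,dx.$$

Dividing by $t$ and letting $t\to0$, we obtain (2.1). Let $q$ be given by Lemma 2.1, and put $B=\{q>0\}$ and $z=u-u_B$. Since $\nu_u(B)=0$, we have $Lz=0$ in $B$, and $z\ge0$ by the maximum principle.

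We have $E(z)\in H^1_0(A)$ and $e^{\kappa z}q\in H^1_0(B)$. By (2.3) and the monotonicity of $\mathcal G$,

$$\begin{aligned}I(u_B)-I(u)&\le\int gE(z)\,dx=\langle LE(z),q\rangle\\&=\langle Lz,e^{\kappa z}q\rangle-\kappa\int q\,e^{\kappa z}\,aDz\cdot Dz\,dx\le0.\end{aligned}$$

Thus $u_B$ is an optimal state and $u_B\le u$. The choice of $u$ forces $u_B=u$, hence $A=B$. □

## 3. Openness

Let $u$, $g$, $q$, $A$ be as in Proposition 2.2. By Lemma 1.1(a),

$$\nu=f-Lu\qquad\text{and}\qquad\nu^*=1_Ag-L^*q$$

are nonnegative measures. Both vanish on $A$, because $q$ has zero integral with respect to each of them. Since $|E(t)-t|\le Ct^2$ on bounded intervals, Lemma 1.3 and (2.3) give

$$\int_\Omega g(v-u)\,dx\le C\int_\Omega(v-u)^2dx+C\,|\{v>0\}\setminus A|\qquad\forall v\in\mathcal K.\tag{3.1}$$

For $B(x,r)\subseteq\Omega$ we set

$$e(x,r)=r+r^{2-n}\int_{B(x,r)}\big(|Du|^2+|Dq|^2\big)\,dy.$$

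**Lemma 3.1.** *For every $b>0$ there exist $\varepsilon_0,\tau\in(0,1)$ with the following property. If $B_r=B(x,r)\subseteq\Omega$, $(u)_r\ge b$, $(q)_r\ge b$, and $e(x,r)\le\varepsilon_0$, then $e(x,\tau r)\le\frac14e(x,r)$.*

*Proof.* Write $e=e(x,r)$, and note that $r^n\le r^{n-2}e^2$. The positive constants $c$, $C$ below may depend on $b$, but not on the ball. By the Poincaré inequality, for small $\varepsilon_0$ the means of $u$ and $q$ on $B_{r/4}$ and $B_{r/8}$ are at least $b/2$.

*Step 1: a first bound for $\nu$.* The function $\zeta=(1-u/b)^+$ equals 1 q.e. outside $A$, and $\zeta\le|u-(u)_r|/b$. Let $\eta$ be a standard cut-off function between $B_{r/2}$ and $B_r$. The Poincaré inequality gives $\int|D(\eta\zeta)|^2dy\le Cr^{n-2}e$. Therefore

$$\nu(B_{r/2})\le\int\eta\zeta\,d\nu=\int f\eta\zeta\,dy-\langle Lu,\eta\zeta\rangle\le Cr^{n-2}e.\tag{3.2}$$

*Step 2: an improved bound for $\nu^*$.* Let $A'=A\cup B_{r/2}$ and $w=u_{A'}-u$. Then $0\le w\le R$ and $Lw=\nu$ in $A'$. Since $\nu(A)=0$, (3.2) yields

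$$\langle Lw,\psi\rangle\le Cr^{n-2}e\,\|\psi\|_\infty\qquad\forall\psi\in H^1_0(A')\cap L^\infty(\Omega).\tag{3.3}$$

The choice $\psi=w$ gives $\int w^2dy\le Ce$, whence $\|w\|_{L^n}\le Ce^{1/n}$. Next let $\psi\in H^1_0(A')$ solve $L^*\psi=w$ in $A'$. By Lemma 1.1(a) and (E1), $\|\psi\|_\infty\le Ce^{1/n}$, so (3.3) gives

$$\int w^2dy\le Cr^{n-2}e^{1+1/n}.$$

Moreover $\langle Lw,q\rangle=\int q\,d\nu=0$. Applying (3.1) with $v=u_{A'}$, we find

$$\int w\,d\nu^*=\int_Agw\,dy\le C\int w^2dy+Cr^n\le Cr^{n-2}e^{1+1/n}.$$

By (E2), $u_{A'}\ge c$ in $B_{r/4}$. Thus $w\ge c$ q.e. in $B_{r/4}\setminus A$, and

$$\nu^*(B_{r/4})\le Cr^{n-2}e^{1+1/n}.\tag{3.4}$$

*Step 3: an improved bound for $\nu$.* Let $\chi\in H^1_0(B_{r/4})$ solve $L^*\chi=\nu^*$ in $B_{r/4}$. Then $\chi\ge0$ and $L^*(q+\chi)=1_Ag$ in this ball. By the maximum principle $\chi\le C$, so (3.4) implies

$$\int|D\chi|^2dy\le Cr^{n-2}e^{1+1/n}.$$

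For small $\varepsilon_0$, (E2) gives $q+\chi\ge c$ in $B_{r/8}$, hence $\chi\ge c$ q.e. in $B_{r/8}\setminus A$. Consequently

$$c\,\nu(B_{r/8})\le\int\chi\,d\nu=\int f\chi\,dy-\langle Lu,\chi\rangle\le Cr^{n-2}e^{1+1/(2n)}.\tag{3.5}$$

*Step 4: decay.* Let $\omega\in H^1_0(B_{r/8})$ be such that $L(u-\omega)=0$ in $B_{r/8}$. Then $|\omega|\le R$, and by (3.5)

$$\alpha\int|D\omega|^2dy\le\langle Lu,\omega\rangle=\int f\omega\,dy-\int\omega\,d\nu\le Cr^{n-2}e^{1+1/(2n)}.$$

By (3.4), the same estimate holds for the analogous decomposition of $q$. For $\tau<1/8$ we therefore obtain from (E4)

$$e(x,\tau r)\le C\big(\tau+\tau^{2\beta}+\tau^{2-n}e^{1/(2n)}\big)\,e.$$

We choose first $\tau$ and then $\varepsilon_0$ so that the factor in front of $e$ is at most $1/4$. □

**Theorem 3.2.** *Assume (H) and (C). Then there is an open set $A\subseteq\Omega$ such that $\mu_A$ minimizes $\overline J$. If $m=0$ and $j(x,0)\ge0$, this set solves (0.1), and it is optimal also among quasi open sets.*

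*Proof.* By Proposition 2.2 and Lemma 1.2, it suffices to show that $A=\{u>0\}$ agrees with an open set up to capacity zero. Let $U$ be the union of the open balls in Ω on which $u$ has a positive essential infimum. Then $U\subseteq A$, and we prove the opposite inclusion.

Quasi every $x_0\in A$ is a Lebesgue point of $u$ and $q$, with $u(x_0)>0$, $q(x_0)>0$, and $e(x_0,r)\to0$. Fix such a point and let $3b=\min(u(x_0),q(x_0))$. Take $\varepsilon_0$ and $\tau$ from Lemma 3.1. By the Poincaré inequality there is $C_0$ such that, on every ball contained in Ω,

$$|(u)_{\tau r}-(u)_r|+|(q)_{\tau r}-(q)_r|\le C_0\,e(x,r)^{1/2}.$$

Choose $r$ so that, for $x=x_0$, the closure of $B(x,r)$ lies in Ω and

$$(u)_r>2b,\qquad(q)_r>2b,\qquad e(x,r)<\varepsilon_0,\qquad2C_0\,e(x,r)^{1/2}<b.$$

These conditions persist for all $x$ near $x_0$. For such $x$, Lemma 3.1 shows by induction that $e(x,\tau^kr)\le4^{-k}e(x,r)$, and that both means on $B(x,\tau^kr)$ are at least $b$. Hence $u\ge b$ a.e. near $x_0$, and $x_0\in U$. □

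**Remark 3.3.** The theorem applies to $j(x,s)=g(x)(1-e^{-s})+Q(x)$, where $g$ and $Q$ are bounded and $g$ has arbitrary sign. It also applies to every $j$ satisfying (H), $\partial_sj\le-c<0$, and $\partial_s^2j\le C$.

The restrictions in its last assertion cannot simply be dropped. For $j(x,s)=s$, $f=1$, and $m>0$, the infimum in (0.1) is $\overline J(\mu_\emptyset)=0$, and it is not attained.

## 4. A Second Order Condition

We now drop (C). We first show that a state which is not the state of a set admits infinitely many independent two-sided variations.

**Lemma 4.1.** *Let $u\in\mathcal K$, $A=\{u>0\}$, and $\nu=\nu_u$. Let $K$ be a compact subset of $\{u>\delta\}$, with $\delta>0$ and $\nu(K)>0$. There is an infinite dimensional space $X\subseteq H^1_0(A)$ such that every $z\in X$ has the following properties:*

*(i) $|z|$ is bounded by a multiple of $u$, and $u+tz\in\mathcal K$ for small $|t|$;*

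*(ii) $L|z|\le0$ in $\Omega\setminus K$.*

*Proof.* Let $H$ be the Hilbert space of all $v\in H^1_0(A)$ with $\int_Av^2u^{-1}d\nu<\infty$. It contains $u$. For $\gamma\in L^\infty_\nu$ vanishing outside $K$, let $z\in H$ solve

$$\langle Lz,v\rangle+\int_A\frac zu\,v\,d\nu=\int\gamma v\,d\nu\qquad\forall v\in H.\tag{4.1}$$

Let $X$ be the space of these solutions. The test functions $v=\eta u$, with $\eta\in C_0^\infty(\Omega)$, show that $\gamma\mapsto z$ is injective. Since points have capacity zero, $\nu$ has no atoms. Hence $X$ is infinite dimensional.

To prove (i) we may assume $|\gamma|\le1$. Testing (4.1) with $(z-R)^+$ gives $z\le R$. Hence $v=(z-Ru/\delta)^+$ vanishes on $K$. The function $u$ satisfies (4.1) with right-hand side $\int fv\,dx\ge0$. Subtracting $R/\delta$ times this equation from (4.1), we get $v=0$. The same argument applies to $-z$, so $|z|\le Ru/\delta$.

By Lemma 1.1(b), it follows that $Lz=\theta\nu$ in $A$, with $\theta=\gamma-z/u$ bounded. For small $|t|$ we therefore have $u/2\le u+tz\le2u$ and

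$$L(u+tz)=f-(1-t\theta)\nu\le f\quad\text{in }A.$$

Lemma 1.1(a) now gives (i).

For (ii), test (4.1) with $\eta\max(-1,\min(z/\varepsilon,1))$, where $0\le\eta\in C_0^\infty(\Omega\setminus K)$, and let $\varepsilon\to0$. □

**Theorem 4.2.** *Assume (H), and assume that $\partial_sj$ and $\partial_s^2j$ exist and are bounded and continuous on $\Omega\times(0,R)$. Then every optimal state $u$ satisfies*

$$\partial_sj(x,u(x))\ge0\quad\text{and}\quad\partial_s^2j(x,u(x))\ge0\qquad\nu_u\text{-a.e. in }\{u>0\}.$$

*Proof.* Put $A=\{u>0\}$ and $\nu=\nu_u$. Let $g=-\partial_sj(x,u)$ in $A$ and $g=0$ elsewhere. Differentiating $I$ along segments gives (2.1), so Lemma 2.1 provides $q$ satisfying (2.2).

The set $U=\{g>0\}$ is quasi open. Let $y\in H^1_0(U)$ solve $Ly=\nu$ in $U$. Then $y\ge0$, and $Ly\le\nu$ in Ω by Lemma 1.1(a). Thus

$$\int gy\,dx=\langle Ly,q\rangle\le\int q\,d\nu=0.$$

Hence $y=0$, and so $\nu(U)=0$. This is the first inequality.

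Suppose that the second inequality fails. Then for some $\delta>0$ the set

$$W=\{x:u(x)>\delta,\ \partial_s^2j(x,u(x))<-\delta\}$$

has positive measure $\nu$. Quasi every point of $W$ is a Lebesgue point of $u$, and therefore a point of density one for $W$. By Egorov's theorem there are a compact set $K\subseteq W$ with $\nu(K)>0$, and a nondecreasing function $\omega$ with $\omega(0^+)=0$, such that

$$|B(x,r)\setminus W|\le\omega(r)\,r^n\qquad\text{for }x\in K\text{ and small }r.\tag{4.2}$$

Let $X$ be given by Lemma 4.1, and let $z\in X$. For small $|t|$ the state $u+tz$ has positivity set $A$. Minimality gives $\int_A\partial_s^2j(x,u)\,z^2dx\ge0$. Hence, with constants independent of $z$ from now on,

$$\int_\Omega z^2dx\le C\int_{\Omega\setminus W}z^2dx.\tag{4.3}$$

Let $d(x)=\operatorname{dist}(x,K)$ and let $r$ be small. By Lemma 4.1(ii) and (E3), for a.e. $x$ with $0<d(x)<r$,

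$$z(x)^2\le C\,d(x)^{-n}\int_{B(x,d(x)/2)}z(\xi)^2d\xi.$$

If $|\xi-x|<d(x)/2$, then $d(x)/2<d(\xi)<3d(x)/2$. In that case $x$ lies in the ball of radius $2d(\xi)$ centered at a point of $K$ nearest to $\xi$. Fubini's theorem and (4.2) therefore give

$$\int_{\{d<r\}\setminus W}z^2dx\le C\,\omega(3r)\int_\Omega z^2dx.$$

Fix $r$ so small that this term can be absorbed in (4.3). Let $\eta\in C^\infty(\mathbf R^n)$ vanish near $K$ and equal 1 on $\{d\ge r\}$. The resulting estimate, together with the Caccioppoli inequality for the subsolution $|z|$, yields

$$\|z\|_{L^2}\le C\|\eta z\|_{L^2},\qquad\|\eta z\|_{H^1_0}\le C\|z\|_{L^2}\qquad\forall z\in X.$$

Take a sequence $\{z_k\}$ in $X$ which is orthonormal in $L^2(\Omega)$. By the second inequality and Rellich's theorem, $\eta z_k\to0$ in $L^2(\Omega)$. This contradicts the first inequality. □

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, assume that $\min(\partial_sj,\partial_s^2j)<0$ on $\Omega\times(0,R)$. If $\mu$ minimizes $\overline J$ and $A=\{u_\mu>0\}$, then $u_\mu=u_A$ and $\mu_A$ minimizes $\overline J$. If $m=0$ and $j(x,0)\ge0$, then $A$ minimizes $J$ among quasi open sets.*

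*Proof.* By Theorem 4.2, Lemma 1.2 applies to every optimal state. In particular $\min\overline J=\min I$, so $u_\mu$ is itself an optimal state. □

## 5. Nonexistence

In this section $\varphi:\mathbf R\to\mathbf R$ is continuous. We call $(p,b)$ a *lower jet* of $\varphi$ at $s$ if

$$\varphi(s+t)\ge\varphi(s)+pt+\tfrac b2t^2\qquad\text{for small }|t|.$$

If $\theta$ is of class $C^2$ and $\varphi-\theta$ has a local minimum at $s$, then $(\theta'(s),b)$ is a lower jet at $s$ for every $b<\theta''(s)$.

**Lemma 5.1.** *Assume that $\varphi$ is not monotone and does not satisfy (0.3). Then $\varphi$ has lower jets $(p_i,b_i)$ at points $s_i$, $i=1,2$, with $p_1>0>p_2$, such that the numbers $k_i=-b_i/p_i$ satisfy either $k_1<0$ or $0\le k_1<k_2$.*

*Proof.* Choose $s'<s''$ with $\varphi(s')<\varphi(s'')$. For small $\varepsilon>0$, the function $\varphi(s)-\varepsilon\log(s-s'+1)$ has a minimum point in $(s'-1,s'')$. So there is a lower jet with $p>0$. By reflection there is also one with $p<0$.

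Suppose that the conclusion is false. Then the infimum $\kappa$ of $-b/p$ over all lower jets with $p>0$ is finite and nonnegative, and $b+\kappa p\le0$ for every lower jet with $p\ne0$.

This inequality holds also for $p=0$. Indeed, suppose that $(0,b)$ is a lower jet at $s$, with $b>0$. For small $\varepsilon>0$, the function $\varphi(s+t)-\varepsilon t-bt^2/4$ has a local minimum at some $t\ge0$. This produces a lower jet with both entries positive, which is excluded.

Let $\Psi(s)=\int_0^se^{-\kappa t}dt$. If $\varphi\circ\Psi^{-1}$ were not concave, it would be touched from below at some point by a quadratic polynomial $P$ with $P''>0$. The function $\theta=P\circ\Psi$ satisfies $\theta''+\kappa\theta'=P''(\Psi')^2>0$. We would obtain a lower jet with $b+\kappa p>0$, which is impossible. Hence $\varphi\circ\Psi^{-1}$ is concave. Thus $e^{\kappa s}\varphi'(s)$ is nonincreasing and (0.3) holds, a contradiction. □

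For the rest of this section Ω is the unit ball, $L=-\Delta$, $M=|\Omega|$, and $f$ is a constant $\delta>0$, to be chosen small. We write $F(v)=\int_\Omega\rho\,\varphi(v-h)\,dx$.

Let $\Sigma\subset\Omega$ be a sphere or a closed $(n-1)$-dimensional disc, and set

$$u=\tfrac12\big(u_\Omega+u_{\Omega\setminus\Sigma}\big).$$

All points of Σ are regular for the Dirichlet problem. Hence $u$ is continuous on $\overline\Omega$ and positive in Ω, and $\nu_u$ is a nonzero measure carried by Σ.

**Lemma 5.2.** *Let $\rho$ and $h$ be bounded. Assume that, for some $c>0$ and some open set $V$ with $\Sigma\subset V\subseteq\Omega$,*

$$F(v)\ge F(u)+c\int_V(v-u)^2dx\qquad\forall v\in\mathcal K.\tag{5.1}$$

*Then (0.2) has no solution, either among open sets or among quasi open sets.*

*Proof.* We have $u=u_\mu$ with $\mu=\nu_u/u\in\mathcal M_0(\Omega)$. By the density result recalled in Section 1, the infimum over either class is $F(u)$. If it were attained at $A$, then (5.1) would give $u_A=u>0$ q.e. in $V$. Hence $V\subseteq A$ and $-\Delta u=f$ in $V$, which contradicts $\nu_u(\Sigma)>0$. □

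In both constructions below we choose a function $q\in C^{1,1}(\overline\Omega)$ with $q\ge0$ and $q=0$ on $\Sigma\cup\partial\Omega$, and we put $g=-\Delta q$. For $v\in\mathcal K$ we write $z=v-u$. Then $|z|\le\delta$ and $\Delta z=\nu_v-\nu_u$, so that

$$-\int_\Omega gz\,dx=N,\qquad\text{where }N=\int_\Omega q\,d\nu_v\ge0.\tag{5.2}$$

**Proposition 5.3.** *Assume that $\varphi$ has lower jets at $s_1$, $s_2$ with $p_1>0>p_2$ and $0\le k_1<k_2$. Then (5.1) holds for suitable Σ, $V$, $c$, $\delta$, and bounded $\rho\ge0$ and $h$.*

*Proof.* Let $\Sigma=\{|x|=1/2\}$ and $V=\{1/4<|x|<3/4\}$. Given $\varepsilon>0$, we first construct $q$, vanishing outside $V$, such that

$$|g|\ge\tfrac12\quad\text{and}\quad|Dq|^2\le\varepsilon\,q\,|g|\qquad\text{a.e. in }V.\tag{5.3}$$

For small $\eta>0$ let $Q_0(t)=\eta\sin^2(4\pi t)$ on $[1/4,3/4]$, extended by zero. Divide $(1/4,1/2)\cup(1/2,3/4)$ into a locally finite family of intervals, each having length $\ell$ with $\ell^2\le\eta\min Q_0$, the minimum being taken on that interval.

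On each interval let $Q_1$ vanish together with its derivative at the left endpoint, and let $Q_1''$ equal $1,-1,-1,1$ on the four successive quarters. Then $Q_1\ge0$, $|Q_1'|\le\ell$, and both $Q_1$ and $Q_1'$ vanish at the right endpoint. Set $Q_1=0$ elsewhere.

The function $Q=Q_0+Q_1$ is of class $C^{1,1}$. On $(1/4,3/4)$ it satisfies $(Q')^2\le C\eta Q$, $|Q'|\le C\eta$, and $|Q''|\ge1-C\eta$ a.e. Thus $q(x)=Q(|x|)$ satisfies (5.3) if $\eta$ is small.

We now define the data. Let $i(x)=1$ where $g<0$ and $i(x)=2$ elsewhere, and put

$$\rho=-g/p_{i(x)},\qquad h=u-s_{i(x)}.$$

For small $\delta$, the definition of lower jet and (5.2) give

$$F(v)-F(u)\ge N+\frac12\int(k_2g^+-k_1g^-)z^2dx=N+\frac{k_2-k_1}4\,Y-\frac{k_1+k_2}2\,Z,\tag{5.4}$$

where

$$Y=\int|g|z^2dx,\qquad Z=-\frac12\int gz^2dx=-\int z\,Dq\cdot Dz\,dx.$$

Testing $\Delta z=\nu_v-\nu_u$ with $qz$, we find

$$\int q|Dz|^2dx=Z-\int qz\,d\nu_v\le Z+\delta N.$$

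On the other hand, Young's inequality and (5.3) give $2Z\le\int q|Dz|^2dx+\varepsilon Y$. Hence $Z\le\varepsilon Y+\delta N$. If $\varepsilon$ and $\delta$ are small, (5.4) yields $F(v)-F(u)\ge(k_2-k_1)Y/8$. This implies (5.1), because $|g|\ge1/2$ in $V$. □

**Proposition 5.4.** *Assume that $\varphi$ has lower jets at $s_1$, $s_2$ with $p_1>0>p_2$ and $b_1>0$. Then (5.1) holds for suitable Σ, $V$, $c$, $\delta$, a function $\rho>0$ continuous on $\overline\Omega$, and a bounded $h$. If $\varphi$ is of class $C^2$, then $h$ can be chosen continuous on $\overline\Omega$.*

*Proof.* Let $\Sigma=\{x_n=0,\ |x|\le1/4\}$. For $0<\varepsilon<1/16$ let $V=\{|x|<1-\varepsilon\}$ and $S=\Omega\setminus V$. All constants below are independent of $\varepsilon$, $\delta$, and $v$.

*Step 1: the data.* Choose a radial function $\sigma$ equal to $s_1$ in $V$ and to $s_2$ for $|x|\ge1-\varepsilon/2$. In general we let $\sigma$ take only these two values, and we put $p(x)=p_i$ where $\sigma(x)=s_i$. If $\varphi\in C^2$, we take $\sigma$ continuous with values between $s_1$ and $s_2$, and we put $p=\varphi'(\sigma)$. In both cases, for small $|t|$,

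$$\varphi(\sigma+t)-\varphi(\sigma)\ge pt+\tfrac{b_1}2t^2\ \text{ in }V,\qquad\varphi(\sigma+t)-\varphi(\sigma)\ge pt-Ct^2\ \text{ in }S.\tag{5.5}$$

Let $\theta$ be a smooth convex function with $\theta(t)=t^+$ for $|t|\ge1/16$, and define

$$q_1=x_n^2+\theta\big(2|x|^2-\tfrac12-x_n^2\big).$$

Then $q_1\ge0$, $q_1=0$ on Σ, $\Delta q_1\ge2$, and $q_1=2|x|^2-1/2$ for $|x|\ge3/4$. For a parameter $\lambda$ set

$$\rho=\frac{\Delta q_1}{p_1}+\lambda\varepsilon^{-3}\big(|x|-1+\varepsilon/2\big)^+,\qquad g=-\rho p,\qquad h=u-\sigma.$$

Let $q_2$ be the radial $C^{1,1}$ function which vanishes in $V$ and satisfies $\Delta q_2=4n+g$ in $S$. Then $q=q_1-q_2$ satisfies $-\Delta q=g$ in Ω.

Integrating the radial equation, we find $q_2=O(\varepsilon^2)$ for $|x|\le1-\varepsilon/2$, and

$$q_2=O(\varepsilon^2)+\lambda|p_2|\big(\tfrac1{48}+O(\varepsilon)\big)\qquad\text{on }\partial\Omega.$$

For small $\varepsilon$ we can therefore choose $0<\lambda\le C$ so that $q=0$ on $\partial\Omega$. With this choice $2/p_1\le\rho\le C\varepsilon^{-2}$.

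Moreover $q\ge1/2$ for $3/4\le|x|\le1-\varepsilon/2$, and $q$ is superharmonic for $|x|>1-\varepsilon/2$. Comparison with a radial harmonic function gives

$$q\ge c(1-|x|)\qquad\text{in }O=\{3/4<|x|<1\}.\tag{5.6}$$

In particular $q\ge0$ in Ω. Put $Y=\int_Vz^2dx$. By (5.2) and (5.5), for small $\delta$,

$$F(v)-F(u)\ge N+cY-C\varepsilon^{-2}\int_Sz^2dx.\tag{5.7}$$

*Step 2: the boundary layer.* Let $y\in H^1_0(O)$ solve $-\Delta y=\nu_v$ in $O$. The maximum principle, applied to $v+y-u_\Omega$, gives $0\le y\le\delta$.

The solution of $-\Delta\psi=1$ in $H^1_0(O)$ is at most $(1-|x|^2)/(2n)$, hence at most $Cq$ by (5.6). Thus $\int y\,dx=\int\psi\,d\nu_v\le CN$, and

$$\int_Oy^2dx\le C\delta N.$$

The function $z+y$ is harmonic in $O$ and vanishes on $\partial\Omega$. The mean value property on balls of radius $1/16$ gives $(z+y)^2\le C(Y+\delta N)$ on $\{|x|=7/8\}$. By comparison with a radial harmonic function, $(z+y)^2\le C\varepsilon^2(Y+\delta N)$ in $S$. Since $|S|\le C\varepsilon$, we conclude that

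$$\varepsilon^{-2}\int_Sz^2dx\le C\varepsilon Y+C\varepsilon^{-2}\delta N.$$

Inserting this in (5.7), and choosing first $\varepsilon$ and then $\delta$ small, we obtain (5.1). □

## 6. Characterization of the Costs

By *admissible data* for (0.2) we mean a bounded open set Ω, an operator $L$ as in Section 1, a number $0<M\le|\Omega|$, and functions $f,\rho,h\in L^\infty(\Omega)$ with $f\ge0$ and $\rho\ge0$. Up to an additive constant, (0.2) is problem (0.1) with $T=[0,M]$ and

$$j(x,s)=\rho(x)\big[\varphi(s-h(x))-\varphi(-h(x))\big].\tag{6.1}$$

**Theorem 6.1.** *Let $n\ge2$, and let $\varphi:\mathbf R\to\mathbf R$ be continuous and not monotone. The following conditions are equivalent:*

*(a) problem (0.2) has a solution among open sets for all admissible data;*

*(b) problem (0.2) has a solution among quasi open sets for all admissible data such that Ω is the unit ball, $L=-\Delta$, $M=|\Omega|$, and $f$ is constant;*

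*(c) there is a constant $\kappa\ge0$ such that $\varphi''+\kappa\varphi'\le0$ in $\mathcal D'(\mathbf R)$.*

*Proof.* If (c) holds, then $e^{\kappa s}\varphi'(s)$ is a nonincreasing function, and in particular $\varphi$ is locally Lipschitz. The integrand (6.1) satisfies (H), (C), and $j(x,0)=0$. Hence (a) and (b) follow from Theorem 3.2.

If (c) fails, Lemma 5.1 shows that either Proposition 5.3 or Proposition 5.4 applies. By Lemma 5.2, both (a) and (b) fail. □

**Theorem 6.2.** *Let $n\ge2$, and let $\varphi\in C^2(\mathbf R)$ be not monotone.*

*(a) Assume that $\varphi''<0$ at every point where $\varphi'\ge0$. Then (0.2) has a solution among quasi open sets for all admissible data such that $\rho$ and $h$ are continuous and $\rho>0$.*

*(b) Assume that $\varphi'>0$ and $\varphi''>0$ at some point. Then there are admissible data for which (0.2) has no solution, either open or quasi open. One can take Ω equal to the unit ball, $L=-\Delta$, $M=|\Omega|$, $f$ constant, and $\rho>0$ and $h$ continuous on $\overline\Omega$.*

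*Proof.* Part (a) is Corollary 4.3 applied to (6.1). Part (b) follows from Proposition 5.4 and Lemma 5.2, since $\varphi'<0$ at some point. □

**Remark 6.3.** Suppose that $\varphi\in C^3(\mathbf R)$ is not monotone and that $\varphi'$ and $\varphi''$ have only simple zeros. Then exactly one of the two cases of Theorem 6.2 occurs, so the condition in (a) is necessary and sufficient.

In general, the theorem does not decide the case in which $\varphi''\le0$ on $\{\varphi'>0\}$ and $\varphi''$ vanishes at a point where $\varphi'\ge0$. We also do not prove that the solution in (a) is open, unless (0.3) holds as well.

**Remark 6.4.** Monotone functions behave differently. If $\varphi$ is nondecreasing, the empty set is optimal. If $\varphi$ is continuous and nonincreasing, we minimize the cost over the weakly compact set of all $u\in\mathcal K$ with $|\{u>0\}|\le M$, and replace a minimizer by $u_{\{u>0\}}\ge u$. This gives a quasi open solution, as in [4]. Therefore *a continuous $\varphi$ admits quasi open solutions for all admissible data if and only if it is monotone or satisfies (0.3).*

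Monotonicity alone does not give open solutions. As in [5], Counterexample 3.9, let $A$ be a quasi open set of positive measure which does not meet a dense open subset of Ω. Take $\varphi(s)=s^-$, $f=\rho=1$, $h=u_A$, and $M=|A|$. By the relaxation formula, the infimum in (0.2) is zero. An open solution would contain almost all of $A$ and have measure at most $|A|$. It would thus agree with $A$ up to a null set, which is impossible.

**Example 6.5.** The function $\varphi(s)=se^{-s}$ satisfies $\varphi''+\varphi'=-e^{-s}$, so (0.2) has an open solution for all admissible data. Its reflection $-se^s$ is increasing and strictly convex for $s<-2$, so existence fails for some continuous data.

If a nonmonotone $\varphi$ satisfies (0.3), then $\varphi(s)\to-\infty$ as $s\to-\infty$. Hence the nonexistence known for the quadratic cost occurs, for suitable data, for every continuous nonmonotone function which is bounded from below.

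**Example 6.6.** Let

$$\varphi(s)=-\tfrac14s^4+\tfrac43s^3-\tfrac52s^2,$$

so that $\varphi'=-s(s^2-4s+5)$ and $\varphi''=-(s-1)(3s-5)$. We have $\varphi'\ge0$ only for $s\le0$, and there $\varphi''<0$. By Theorem 6.2, a quasi open solution exists for all admissible data with $\rho>0$ and $h$ continuous.

On the other hand, $\varphi''/\varphi'\to0$ as $s\to-\infty$, so (0.3) could hold only with $\kappa=0$. This is excluded because $\varphi$ is not concave. By Theorem 6.1, there are bounded measurable $\rho\ge0$ and $h$ for which no quasi open solution exists.

## References

[1] H. W. ALT & L. A. CAFFARELLI: *Existence and regularity for a minimum problem with free boundary.* J. Reine Angew. Math., **325** (1981), 105–144.

[2] D. BUCUR & G. BUTTAZZO: *Variational Methods in Shape Optimization Problems.* Birkhäuser, Boston (2005).

[3] G. BUTTAZZO & G. DAL MASO: *Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions.* Appl. Math. Optim., **23** (1991), 17–49.

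[4] G. BUTTAZZO & G. DAL MASO: *An existence result for a class of shape optimization problems.* Arch. Rational Mech. Anal., **122** (1993), 183–195.

[5] G. BUTTAZZO, G. DAL MASO, A. GARRONI & A. MALUSA: *On the relaxed formulation of some shape optimization problems.* Adv. Math. Sci. Appl., **7** (1997), 1–24.

[6] G. BUTTAZZO, F. P. MAIALE, D. MAZZOLENI, G. TORTONE & B. VELICHKOV: *Regularity of the optimal sets for a class of integral shape functionals.* arXiv:2212.09118.

[7] G. BUTTAZZO, F. P. MAIALE & B. VELICHKOV: *Shape optimization problems in control form.* arXiv:2105.03711.

[8] G. BUTTAZZO & B. VELICHKOV: *A shape optimal control problem and its probabilistic counterpart.* arXiv:1704.06490.

[9] A. CELLINA & G. COLOMBO: *On a classical problem of the calculus of variations without convexity assumptions.* Ann. Inst. H. Poincaré Anal. Non Linéaire, **7** (1990), 97–106.

[10] M. CHIPOT & G. DAL MASO: *Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem.* Adv. Math. Sci. Appl., **1** (1992), 47–81.

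[11] L. C. EVANS & R. F. GARIEPY: *Measure Theory and Fine Properties of Functions.* CRC Press, Boca Raton (1992).

[12] L. FERRERI, I. MAZARI-FOUQUER & R. PRUNIER: *Unstable free boundary problems in optimal control theory: existence and regularity.* arXiv:2605.00694.

[13] D. GILBARG & N. S. TRUDINGER: *Elliptic Partial Differential Equations of Second Order.* Second edition, Springer-Verlag, Berlin (1983).

[14] D. KINDERLEHRER & G. STAMPACCHIA: *An Introduction to Variational Inequalities and Their Applications.* Academic Press, New York (1980).

[15] I. MAZARI, G. NADIN & Y. PRIVAT: *Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate.* Comm. Partial Differential Equations, **47** (2022), 797–828.

[16] G. TALENTI: *Elliptic equations and rearrangements.* Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), **3** (1976), 697–718.
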